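# Variance alone can generalize: unconstrained consistency training is nearly minimax optimal on the torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-type models are trained on a noisy proxy for the score of their training set. Vastola (2025) proposed that the variance of this proxy helps them generalize. In denoising score matching, however, it does not move the optimum, which memorizes with or without it. We show that in discrete-time consistency training with squared loss, the same variance can turn memorization into nearly optimal generalization.

We study the exact solution, over all functions, of the stop-gradient objective on $M$ examples, with no regularizer, early stopping or small-time cutoff. The examples come from a density on the flat torus of dimension $d\ge3$ that is bounded above and below and $\alpha$-Hölder, with $0<\alpha\le1$. The time grid has mesh $M^{-\theta}$ and belongs to a family that includes the uniform and EDM grids. The resulting one-step generator converges to the population in total variation if $0<\theta<2/d$, and copies training examples if $\theta>2/d$. At $\theta=2/(d+2\alpha)$ it attains the minimax rates in both total variation and Wasserstein-1 distance, up to logarithmic factors. If the proxy is replaced by its conditional mean and nothing else is changed, the generator copies training examples for every $\theta>1/d$, including this optimal value.

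## 1 Introduction

A generative model that fits its training objective perfectly is usually expected to reproduce its training set. For diffusion models this is a fact, since the optimum of denoising score matching (DSM) is the score of the empirical distribution. Explanations of generalization therefore look for something that keeps training away from the optimum, such as a restricted network class (Oko et al., 2023), limited training time (Bonnaire et al., 2025), or a large learning rate (Wu et al., 2025).

Vastola (2025) pointed to a different ingredient. The regression target is a random *proxy score*, whose covariance is large between training examples. A path-integral calculation suggests that this noise fills gaps in the training set, a phenomenon named *generalization through variance*. Later evidence has been unfavorable. Bertrand et al. (2025) find that image models still generalize when trained toward the closed-form target, and Latourelle-Vigeant et al. (2026) show that the target noise is exponentially small in a high-dimensional kernel regime. A basic question remains: can target variance, with no help from the architecture or the optimizer, make a model learn the distribution behind its training set?

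We answer this question for consistency training (Y. Song et al., 2023), a standard way to learn one-step generators from the same proxy score. Earlier work treats the variance in this method as a source of error to be reduced (Wang et al., 2024; Issenhuth et al., 2025). On the statistical side, Dou et al. (2024) obtain the rate $M^{-1/d}$ for a Lipschitz-constrained variant, which is also the rate of the training set itself. Yakovlev (2026) studies the estimation of flow maps, and Jiang and Zou (2026) study memorization under distillation. To our knowledge, the distribution generated by the *unconstrained* solution on a finite training set has not been determined.

For Hölder densities bounded above and below on the torus $\mathbb T^d$, $d\ge3$, and time grids of mesh $\Delta=M^{-\theta}$ as in Sec. 2, we prove three things.

1. **The exact score memorizes.** Without target variance, the generator copies training examples whenever $\theta>1/d$.
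2. **The proxy score has a sharp transition.** With target variance, the total variation distance to the population tends to zero for $0<\theta<2/d$, and to one for $\theta>2/d$.
3. **Variance suffices for nearly optimal learning.** For smoothness $\alpha\le1$ and $\theta=2/(d+2\alpha)$, the generator is minimax optimal up to logarithms. This value lies between the two thresholds.

The link to Vastola's theory is direct. The trained generator is the *mean endpoint* of the naive noisy sampler that appears there as a toy model. The sampler's noise accumulates to a length of about $\sqrt\Delta$, much larger than one step. The main work is to show that averaging over this length cancels the nonlinear pull of individual training examples, to an accuracy polynomially finer than the distance between them.

## 2 Preliminaries

**Data distribution.** Fix $d\ge3$, $0<\alpha\le1$ and $A\ge2$. The training examples $\mu_1,\dots,\mu_M$ are independent draws from a density $\rho$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ satisfying
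$$A^{-1}\le\rho\le A,\qquad |\rho(x)-\rho(y)|\le A|x-y|^\alpha. \tag{1}$$
Their empirical distribution is $p_{data}$. We identify the training set with the periodic set $S=\{\mu_m\}+\mathbb Z^d\subset\mathbb R^d$.

**Forward process and proxy score.** We use the EDM process $x_t=x_0+t\xi$, with $x_0\sim p_{data}$ and $\xi\sim\mathcal N(0,I)$ (Karras et al., 2022). Let $\gamma_t$ be the density of $\mathcal N(0,t^2I)$. Then $x_t$ has density $p_t(x)=M^{-1}\sum_{y\in S}\gamma_t(x-y)$ on the torus.

The conditional law of $\xi$ given $x_t=x$ is denoted $\pi_t(x)$. It gives weight proportional to $\gamma_t(x-y)$ to the value $(x-y)/t$, for each $y\in S$. Its mean and covariance are
$$v_t=-t\nabla\log p_t,\qquad \Sigma_t=I+t^2\nabla^2\log p_t. \tag{2}$$
The score is $s=-v_t/t$. The proxy score is $\tilde s=-\xi/t$, with conditional mean $s$ and covariance $\mathbf C=\Sigma_t/t^2$. The probability flow ODE (PF-ODE) is $\dot y_t=v_t(y_t)$, and it transports the densities $p_t$ to one another.

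**Consistency training.** Take a grid $0=t_0<\dots<t_N=T$, with steps $\delta_k=t_k-t_{k-1}$. A consistency model is a family of maps $f_0=\mathrm{id},f_1,\dots,f_N$, with each $f_k-\mathrm{id}$ periodic. Training regresses each map on a frozen copy of the previous one. We compare two targets, writing $x=x_{t_k}$:
$$f_k=\arg\min_f\ \mathbb E\,\big|f(x)-f_{k-1}(x+\delta_kt_k\,\tilde s)\big|^2\qquad\text{(proxy score)}, \tag{3}$$
$$g_k=\arg\min_g\ \mathbb E\,\big|g(x)-g_{k-1}(x+\delta_kt_k\,s)\big|^2\qquad\text{(exact score)}. \tag{4}$$
Here $g_0=\mathrm{id}$ too. The minima are over all measurable maps with periodic displacement, and we take the continuous versions.

Since $x+\delta_kt_k\tilde s=x_0+t_{k-1}\xi$, Eq. 3 describes the unique fixed point of the usual stop-gradient objective with squared loss, for any positive time weights. It is the iterative scheme of Li et al. (2024) with an unrestricted function class. Eq. 4 is consistency distillation from the exact score of the training set.

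The learned distributions $q_{proxy}$ and $q_{exact}$ are the laws of $f_N(x)$ and $g_N(x)$ on the torus, for a uniform seed $x$.

**Time grids.** A grid is *admissible with mesh* $\Delta$ if $T=\log M$ and
$$M^{-A}\le\delta_k\le\Delta\ \text{ for all }k,\qquad \delta_k\ge\Delta/A\ \text{ whenever }t_k\ge T/2.$$
We always take $\Delta=M^{-\theta}$ with $\theta>0$ fixed. For $A$ large enough, this covers the uniform grid and the EDM grid $t_k=T(k/N)^7$, with $N\asymp M^\theta\log M$ steps.

**Memorization and generalization.** A generator *memorizes* if its output can be coupled to a uniformly chosen training example so that, for every $K$, the two are within $M^{-K}$ with probability tending to one. The probability is over both the training set and the seed.

The output law $q$ of such a generator satisfies
$$\mathbb E\,\mathrm{TV}(q,\rho)\to1,\qquad \mathbb E\,W_1(q,\rho)\ge cM^{-1/d}, \tag{5}$$
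because the $r$-neighborhood of $S$ has $\rho$-mass $O(Mr^d)$.

The benchmarks for generalization are the minimax rates over the class (1). No estimator has worst-case expected error of smaller order than $M^{-\alpha/(d+2\alpha)}$ in total variation (Yang and Barron, 1999), or $M^{-(1+\alpha)/(d+2\alpha)}$ in $W_1$ (Niles-Weed and Berthet, 2022). These lower bounds come from small bumps on the uniform density, and are the same on the cube and the torus.

## 3 Approach: the trained model averages a noisy sampler

Consider the Euler scheme for the PF-ODE that uses a fresh proxy score at each step:
$$X_{k-1}=X_k-\delta_k\xi_k,\qquad \xi_k\sim\pi_{t_k}(X_k). \tag{6}$$
This is the naive sampler of Vastola (2025, Sec. 4), with its variance parameter $\kappa$ equal to the step size. The noise added in step $k$ has covariance $\delta_k^2t_k^2\mathbf C$, which is that paper's V-kernel integrated over the step.

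**Proposition 3.1 (Consistency training learns the mean endpoint).** *For any finite training set, on the torus or in Euclidean space, and any grid,*
$$f_k(x)=\mathbb E[X_0\mid X_k=x].$$
*If $X_k\sim p_{t_k}$, then $X_j\sim p_{t_j}$ for $0<j\le k$, and $X_0\sim p_{data}$. The map $g_k$ gives the endpoint of the same recursion with each $\xi_j$ replaced by its conditional mean.*

See Appendix A. The ingredients are known. The recursion is the temporal-difference view of Wang et al. (2024), and preservation of marginals underlies DDIM (J. Song et al., 2021) and iterative deblending (Heitz et al., 2023).

The proposition shows where variance can act. A single run of the sampler always ends at a training example. The average of many runs from one seed need not, because noise makes them end at different examples.

## 4 Without enough variance, consistency models memorize

Neighboring examples are about $\ell=M^{-1/d}$ apart. Exact-score steps stay within roughly $\Delta$ of the PF-ODE, while proxy-score steps stay within roughly $\sqrt\Delta$. Memorization follows when the relevant length is polynomially smaller than $\ell$.

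**Theorem 4.1 (Memorization).** *Let $d\ge3$, let $\rho$ satisfy (1), and let the grid be admissible with mesh $M^{-\theta}$.*

1. *If $\theta>1/d$, the exact-score generator $g_N$ memorizes.*
2. *If $\theta>2/d$, the proxy-score generator $f_N$ memorizes.*

See Appendix C. The PF-ODE is very unstable in the boundary regions between examples. The proof uses the bound $\mathbb E\operatorname{tr}\Sigma_t\le d$ to show that a typical trajectory nevertheless amplifies errors by only a factor $M^{o(1)}$.

## 5 Target variance alone gives nearly minimax generalization

Our main result covers the whole range below the second threshold.

**Theorem 5.1 (Generalization through variance).** *Let $d\ge3$, let $\rho$ satisfy (1) with $0<\alpha\le1$, and let the grid be admissible with mesh $\Delta=M^{-\theta}$, where $0<\theta<2/d$. There is $C=C(d,\alpha,A,\theta)$ such that, for $M\ge C$,*
$$\mathbb E\,\mathrm{TV}(q_{proxy},\rho)\le(\log M)^C\Big(\Delta^{\alpha/2}+\frac1{\sqrt{M\Delta^{d/2}}}\Big),$$
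$$\mathbb E\,W_1(q_{proxy},\rho)\le(\log M)^C\sqrt\Delta\,\Big(\Delta^{\alpha/2}+\frac1{\sqrt{M\Delta^{d/2}}}\Big).$$

These are the error bounds of a kernel density estimator with bandwidth $\sqrt\Delta$. The two terms balance at $\theta=2/(d+2\alpha)$, which exceeds $1/d$ because $d>2\alpha$. Combining the two theorems gives the following.

**Corollary 5.2 (Same grid, opposite outcomes).** *Under the assumptions of Theorem 5.1, take $\theta=2/(d+2\alpha)$. Then*
$$\mathbb E\,\mathrm{TV}(q_{proxy},\rho)\le(\log M)^CM^{-\frac{\alpha}{d+2\alpha}},\qquad \mathbb E\,W_1(q_{proxy},\rho)\le(\log M)^CM^{-\frac{1+\alpha}{d+2\alpha}},$$
*while the exact-score generator memorizes, so that $q_{exact}$ satisfies (5).*

| Mesh exponent | Exact score | Proxy score |
|---|---|---|
| $0<\theta\le1/d$ | not treated here | $\mathrm{TV}\to0$ |
| $1/d<\theta<2/d$ | memorizes | $\mathrm{TV}\to0$; nearly minimax at $\theta=2/(d+2\alpha)$ |
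| $\theta>2/d$ | memorizes | memorizes |

The proof of Theorem 5.1 splits the noise levels into three ranges, using a length $b\asymp\sqrt{\Delta\log M}$.

**High noise supplies the smoothing.** The steps with $t>T/2$ act on the model as a Gaussian convolution of width $b$ (Appendix D).

**Intermediate noise supplies the transport.** For $b<t<T/2$, the sampler follows the population PF-ODE on average. It also carries test functions that are smooth at scale $b$ to functions close to equally smooth ones (Appendix E).

**The pull toward training examples averages out.** For $t<b$, the sampler ends by moving onto a training example, typically about $\ell$ away. This displacement is nonlinear in the data, and polynomially larger than the $W_1$ error in Corollary 5.2. We show that one example changes its averages at scale $b$ by only about $b/M$, which bounds their variance. A local reflection symmetry bounds their mean (Appendix F).

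Bounding fluctuations through the influence of one site is a standard strategy in stochastic homogenization (Gloria and Otto, 2011). Cancellation in averaged displacements also occurs in optimal matching (Goldman and Huesmann, 2022).

## 6 Consequences

**Samples look fresh even to someone who knows the training set.** For $0<\theta<2/d$, Theorem 5.1 implies that no test given $S$ can distinguish one generated sample from one new draw of $\rho$ with nonvanishing advantage. In particular, the probability of landing within $r\ell$ of an example is at most $Cr^d+o(1)$.

**The last denoising step does not explain the smoothing.** For $\theta>1/d$, the lowest positive noise level is polynomially smaller than $\ell$. The two models have the same map $f_1=g_1$ at that level, and the exact-score model memorizes.

**The ambient dimension plays no role.** Place the data in $\mathbb T^d\times\{0\}\subset\mathbb T^d\times\mathbb R^{D-d}$. The posterior weights do not depend on the extra coordinates, and both generators output zero in them. The theorems therefore hold unchanged for every $D$.

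## 7 Discussion

**Variance acts through a nonlinearity.** DSM regresses directly on the proxy score, so its optimum depends only on the proxy's conditional mean. Consistency training first passes the proxy through the model, so its fixed point depends on the variance too. Our results confirm the thesis of Vastola (2025) in this setting, for an individual trained model and with a rate. They do not contradict Bertrand et al. (2025), whose objective is of the first kind.

**The time grid is a statistical parameter.** In the unconstrained setting studied here, refining the grid far enough or removing the target variance leads to memorization. The mesh plays a role like that of the regularization parameter in entropic estimation of transport maps, where the estimator is also a conditional mean (Pooladian and Niles-Weed, 2021).

**Limitations.** Our proof uses periodicity. On the torus, $\Sigma_t$ stays of order one at high noise, which makes the smoothing there explicit. For bounded data in Euclidean space it decays, so the smoothing would have to come from moderate noise levels. We have not proved that case. We also do not treat $\alpha>1$, nonquadratic losses, finite networks, or the critical value $\theta=2/d$. The optimal mesh depends on $\alpha$, and all results take $M\to\infty$ at fixed $d$.

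# Appendix

Throughout, $M$ is large and $L=\log M$. Constants depend only on $d,\alpha,A,\theta$ and the order of any derivative or moment involved. We write $a\lesssim a'$ for $a\le Ca'$, and $a\lessapprox a'$ for $a\le L^Ca'$.

A quantity is *negligible* if it is $O(M^{-K})$ for every $K$. An event is *overwhelming* if its complement has negligible probability. Since $N\le LM^A$, summing a uniformly negligible quantity over the grid leaves it negligible. Spatial integrals are over one period, and $\|\cdot\|$ is the supremum norm.

## A The noisy sampler and its reversal

Least squares in Eq. 3 gives $f_k=P_kf_{k-1}$, where
$$P_kh(x)=\mathbb E\,h(x-\delta_k\xi),\qquad \xi\sim\pi_{t_k}(x).$$
This is the transition operator of Eq. 6, so iteration gives the formula for $f_k$. The target in Eq. 4 is a function of $x$, so $g_k(x)=g_{k-1}(x-\delta_kv_{t_k}(x))$.

If $X_k\sim p_{t_k}$, then $(X_k,\xi_k)$ has the law of $(x_0+t_k\xi,\xi)$. Hence $(X_{k-1},\xi_k)$ has the law of $(x_0+t_{k-1}\xi,\xi)$. On the torus, positions are read modulo $\mathbb Z^d$. Induction proves Proposition 3.1. ∎

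For $k\ge2$, the same identity shows that $\xi_k$ has law $\pi_{t_{k-1}}(X_{k-1})$ given $X_{k-1}$. By the Markov property, it is conditionally independent of $\xi_{k-1},\dots,\xi_1$. Read toward higher noise, the chain and its increments are therefore Markov, with operators
$$Q_k\psi(x)=\mathbb E\,\psi(x+\delta_k\xi),\qquad\xi\sim\pi_{t_{k-1}}(x).$$
For periodic $\psi$ and $h$,
$$\int\psi\,(P_kh)\,p_{t_k}=\int(Q_k\psi)\,h\,p_{t_{k-1}}. \tag{7}$$
Both $P_k$ and $Q_k$ are contractions in the supremum norm.

## B Regular training sets

Define
$$t_*=\ell L,\qquad\varepsilon(t)=\frac L{\sqrt{Mt^d}},\qquad\omega(t)=t^\alpha e^{-t}+\varepsilon(t),\qquad u_k=f_k-\mathrm{id}.$$
Since $d\ge3$,
$$\varepsilon(t_*)\le L^{-1/2},\qquad\int_{t_*}^\infty\frac{\omega(t)}t\,dt\lesssim1,\qquad\int_r^\infty\varepsilon(t)\,dt\lesssim r\,\varepsilon(r). \tag{8}$$

Let $\rho_t=\gamma_t*\rho$. For $t\ge1$, Fourier series give $t^j\|\nabla^j(\rho_t-1)\|\lesssim e^{-t^2}$, and the same bound for $p_t$. In particular, $p_t-1$, $\rho_t-1$ and $v_t$ are negligible for $t\ge T/2$. Using Hölder continuity for $t\le1$, we also get
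$$t^j\|\nabla^j\rho_t\|\lesssim t^\alpha e^{-t}\qquad(t>0,\ j\ge1). \tag{9}$$

Call $S$ *regular* if, for all $t\ge t_*$,
$$\frac1{2A}\le p_t\le2A,\qquad t^j\|\nabla^jp_t\|\le C_0\,\omega(t)\quad(1\le j\le3).$$
This property does not refer to $\rho$, and it is preserved by reflection through any point.

**Lemma B.1 (Typical sets are regular).** *Let the examples be independent, with possibly different densities between $A^{-1}$ and $A$ whose $\alpha$-Hölder constants are at most $A'$. Let $\bar\rho$ be the average of these densities. For $C_0$ large enough in terms of $A'$, the following event is overwhelming: $S$ is regular,*
$$t^j\|\nabla^j(p_t-\bar\rho_t)\|\lesssim\varepsilon(t)\qquad(t\ge t_*,\ 0\le j\le3), \tag{10}$$
*and the coefficients $\hat p(n)=M^{-1}\sum_me^{-2\pi i\,n\cdot\mu_m}$ satisfy*
$$|\hat p(n)|\le1-\frac1{2A}\qquad(n\in\mathbb Z^d,\ 0<|n|_\infty\le e^{L^2}). \tag{11}$$

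*Proof.* For $t_*\le t\le1$, each entry of $t^j\nabla^jp_t(x)$ is an average of independent terms whose sizes and variances are $O(t^{-d})$. By Bernstein's inequality, a deviation $\varepsilon(t)$ has probability at most $2e^{-cL^2}$. The derivatives in $(x,t)$ are polynomially bounded in $M$, so a net of polynomial size gives (10) on this range.

For $t>1$, convolve the mean-zero function $p_{1/2}-\bar\rho_{1/2}$ with $\gamma_{\sqrt{t^2-1/4}}$. This bounds the left side of (10) by $C\varepsilon(1/2)e^{-t}\lesssim\varepsilon(t)$. Regularity follows from (8)–(10).

Finally, $\bar\rho\ge1/A$ implies $|\mathbb E\hat p(n)|\le1-1/A$ for $n\ne0$. By Hoeffding's inequality and a union bound, (11) fails with probability at most $Ce^{dL^2-cM}$. ∎

We fix $A'$ large enough for the modified densities in Appendix F, and then fix $C_0$.

**Lemma B.2 (Bounds and locality).** *Let $S$ be regular.*

*(a) For all $x$ and $t>0$, the variable $\xi\sim\pi_t(x)$ satisfies*
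$$\mathbb E\exp\Big(\frac{t^2|\xi|^2}{4(t\vee t_*)^2}\Big)\lesssim1.$$

*(b) For $t\ge t_*$,*
$$\|v_t\|+t\|\nabla v_t\|+t\|\partial_tv_t\|+t^2\|\nabla^2v_t\|\lesssim\omega(t).$$

*(c) If $t_k\ge t_*$, then $\mathbb E[\,|X_0-x|^2\mid X_k=x]\lesssim L^2t_k^2$. In particular, $\|u_k\|\lesssim Lt_k$.*

*(d) If $t_k\ge t_*$ and another regular set agrees with $S$ on the ball $B(x,L^3t_k)$, then the two values of $u_k(x)$ differ negligibly, as do the two values of $p_{t_k}(x)$.*

*Proof.* (a) For $t\ge t_*$, the expectation equals $2^{d/2}p_{\sqrt2t}(x)/p_t(x)$. For smaller $t$, note that the posterior distance $t|\xi|=|x-y|$ is stochastically increasing in $t$, because its likelihood ratios are monotone.

(b) Use Eq. 2, regularity, and $\partial_tp_t=t\operatorname{tr}\nabla^2p_t$.

(c) By (a), step $j$ has $L^2$ norm at most $C\delta_j(1+t_*/t_j)$. Moreover,
$$\sum_{j\le k}\delta_j\Big(1+\frac{t_*}{t_j}\Big)\le t_k+t_*\Big(1+\log\frac{t_k}{t_1}\Big)\lesssim Lt_k.$$

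(d) By (a), it is overwhelming that every step $j$ selects a point within $L(t_j\vee t_*)$ of $X_j$. While this holds, the chain stays within $CL^2t_k$ of $x$. The two posteriors, conditioned on such a selection, then coincide. We can therefore couple the two chains to agree with overwhelming probability. Apply (c) and Cauchy–Schwarz. The claim about $p_{t_k}(x)$ follows from the same tail bound. ∎

We will often use the following consequence of Grönwall's inequality. If a velocity field has $\int\|\nabla v_t\|\,dt\lesssim1$ over an interval, then its flow $\Phi$ over that interval, in either direction, satisfies
$$\|\nabla\Phi\|\lesssim1,\qquad\|\nabla^2\Phi\|\lesssim\int\|\nabla^2v_t\|\,dt. \tag{12}$$

## C Memorization: details

We prove both parts of Theorem 4.1 together. In both, $\Delta$ is polynomially smaller than $\ell$. We may assume that $S$ is regular. We may also draw the seed from $p_T$, which is negligibly far from uniform.

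Let $\sigma$ be the first grid time that is at least $\ell L^{-4}$. By Lemma B.2(a), every fixed moment of $\pi_t(x)$ is $\lessapprox1$ for $t\ge\sigma$. Derivatives of $\log p_t$ are polynomials in these moments divided by powers of $t$. Hence
$$\|\partial_t^i\nabla^jv_t\|\lessapprox t^{-i-j}\qquad(t\ge\sigma,\ i+j\le2). \tag{13}$$

**Typical trajectories.** Let $y_t$ solve the PF-ODE from the seed. Since $y_t\sim p_t$, we can write $y_\sigma=\mu+\sigma\xi$, where $\mu\in S$ represents a uniformly chosen example and $\xi$ is standard Gaussian. With probability tending to one:

1. $|y_\sigma-\mu|\le L\sigma$.
2. No other point of $S$ is within $\ell/L$ of $\mu$.
3. $\int_\sigma^{2t_*}\operatorname{tr}\Sigma_t(y_t)\,dt/t\le(\log L)^2$.

Indeed, the second property fails with probability $O(L^{-d})$. For the third, $\mathbb E\operatorname{tr}\Sigma_t(y_t)\le d$ by the law of total variance. The integral thus has mean $O(\log L)$, and Markov's inequality applies. Fix a set and a trajectory with these properties.

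**Tracking down to $\sigma$.** Both schemes have the form
$$X_{k-1}=X_k-\delta_kv_{t_k}(X_k)-\delta_k\zeta_k.$$
For the exact score, $\zeta_k=0$. For the proxy score, the $\zeta_k$ are martingale differences in the order in which they are drawn. Put $R=M^c\Delta$ in the first case and $R=M^c\sqrt\Delta$ in the second. The assumption on $\theta$ lets us choose $c>0$ so that $r:=M^cR\le M^{-c}\ell$.

Down to time $\sigma$, Burkholder's inequality bounds every fixed moment norm of $\max_k|\sum_{j>k}\delta_j\zeta_j|$ by $L^C\sqrt\Delta$. This maximum is therefore at most $R/2$ with overwhelming probability. By (13), the local Euler errors along $y_t$ sum to at most $L^C\sum_j\delta_j^2/t_{j-1}\lessapprox\Delta$, which is also at most $R/2$.

Let $\Lambda_j$ be the supremum of $|\nabla v_{t_j}|$ on $B(y_{t_j},r)$, and let $e_k=|X_k-y_{t_k}|$. As long as $e_j\le r$ for all $j>k$,
$$e_k\le R+\sum_{j>k}\delta_j\Lambda_je_j.$$
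The steps with $t_{j-1}\ge t_*$ contribute $O(1)$ to $\sum_j\delta_j\Lambda_j$, by (8) and Lemma B.2(b). For the other steps, use $\nabla v_t=(I-\Sigma_t)/t$ and (13) to get
$$\Lambda_j\le\frac{1+\operatorname{tr}\Sigma_t(y_t)}t+\frac{L^Cr}{\ell^2}\qquad(t_{j-1}\le t\le t_j).$$
Property 3 then gives $\sum_j\delta_j\Lambda_j\lesssim(\log L)^2$. By induction and the discrete Grönwall inequality,
$$e_k\le R\,e^{C(\log L)^2}\le r$$
all the way down to time $\sigma$.

**Capture below $\sigma$.** At time $\sigma$, the scheme is within $4\ell L^{-3}$ of $\mu$. Suppose that $|x-\mu|\le\ell L^{-2}$ and $t\le\sigma$. By property 2, the total posterior weight of the points $y\ne\mu$ is at most $CMe^{-c'L^6}$, even after each weight is multiplied by $1+|y-x|$.

Each remaining exact-score step therefore replaces $X_k$ by $\mu+(t_{k-1}/t_k)(X_k-\mu)$, up to a negligible error. Since $t_0=0$, the output of $g_N$ is negligibly far from $\mu$.

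The proxy-score chain selects $\mu$ at all remaining steps with overwhelming probability, and then $X_0=\mu$. By Proposition 3.1, Lemma B.2(c) and Cauchy–Schwarz, the output of $f_N$ is negligibly far from $\mu$. ∎

## D High noise acts as a Gaussian convolution

From now on, $0<\theta<2/d$. Let $\mathcal G$ be the event of Lemma B.1 with $\bar\rho=\rho$. Appendices D and E work on $\mathcal G$.

Let $k_0$ be the first index with $t_{k_0}\ge T/2$, and define
$$b^2=\sum_{k>k_0}\delta_k^2\asymp\Delta L,\qquad\eta=b^\alpha+\varepsilon(b).$$
Then $b$, $t_*/b$ and $\eta$ all tend to zero polynomially. Our goal is an error $\lessapprox\eta$ in total variation and $\lessapprox b\eta$ in $W_1$.

**Lemma D.1.** *The difference $f_N-\gamma_b*f_{k_0}$ and its gradient are uniformly negligible.*

*Proof.* We first show the crude bound
$$\|\nabla^iu_k\|\le M^{C_i}\qquad(k\ge k_0). \tag{14}$$
Start the chain at $X_k=x$, and fix the sequence $y_k,\dots,y_1\in S$ that it selects. Then $X_j=(t_j/t_k)x+\mathrm{const}$, and $X_0=y_1$ does not depend on $x$. The probability of the sequence is a product of posterior weights.

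As a function of $X_j$, the logarithm of the $j$th weight has gradient $-(\xi_j-v_{t_j}(X_j))/t_j$. Up to sign, its higher derivatives are cumulants of $\pi_{t_j}(X_j)$ divided by powers of $t_j$. By Lemma B.2(a) and $t_1\ge M^{-A}$, all these quantities have polynomially bounded moments. Now differentiate
$$f_k(x)-x'=\sum_{y_k,\dots,y_1}\mathbb P_x(y_k,\dots,y_1)\,(y_1-x')$$
term by term in $x$, which Gaussian decay permits, and set $x'=x$. Since there are polynomially many steps, Hölder's inequality and Lemma B.2(c) give (14).

Next, let $e_n(x)=e^{2\pi i\,n\cdot x}$. For $k>k_0$, put $h_k=\delta_k/t_k$. Poisson summation gives
$$P_ke_n=\frac1{p_{t_k}}\sum_{j\in\mathbb Z^d}\hat p(j)\,e^{-2\pi^2t_k^2|j+h_kn|^2}\,e_{n+j}.$$
Let $j^*$ be the lattice point nearest to $-h_kn$, with ties broken toward zero. Every other $j$ has $|j+h_kn|\ge1/2$, and $t_k\ge L/2$. So, up to an error that is negligible uniformly in $n$,
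$$P_ke_n=\lambda\,e_{n+j^*},\qquad\lambda=\hat p(j^*)\,e^{-2\pi^2t_k^2|j^*+h_kn|^2}.$$

Put $n_0=T/(4\Delta)$. If $|n|_\infty\le n_0$, then $j^*=0$ at every step. The product of the multipliers is $e^{-2\pi^2b^2|n|^2}$, which is the multiplier of convolution with $\gamma_b$.

Suppose instead that $n_0<|n|_\infty\le e^{L^2}$. Each step moves every coordinate of the frequency toward zero, by at most a fraction $2h_k$. Since $\sum_{k>k_0}h_k\le\log2$, the sup norm of the frequency stays between $n_0/5$ and $e^{L^2}$. At each step, $|\lambda|\le1-1/(2A)$. This follows from (11) if $j^*\ne0$, and from $\delta_kn_0/5\ge T/(20A)$ if $j^*=0$. There are at least $M^\theta$ steps, so the product is negligible. The function $\gamma_b*e_n$ is negligible too.

By (14), the Fourier coefficients of $u_{k_0}$ have absolute sum at most $M^C$, and those with $|n|_\infty>e^{L^2}$ have negligible sum. Hence $P_N\cdots P_{k_0+1}u_{k_0}-\gamma_b*u_{k_0}$ is negligible. Also $\gamma_b*\mathrm{id}=\mathrm{id}$, and $P_k\,\mathrm{id}-\mathrm{id}=-\delta_kv_{t_k}$ is negligible. This proves the claim for the difference itself. The claim for its gradient follows from (14) and the inequality $\|\nabla h\|^2\lesssim\|h\|\,\|\nabla^2h\|$. ∎

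## E Intermediate noise follows the population flow

Let $\beta=t_{k_1}$ be the first grid time that is at least $b$, so that $b\le\beta\le2b$. With $P=P_{k_0}\cdots P_{k_1+1}$, we have
$$f_{k_0}=P\,\mathrm{id}+U,\qquad U:=Pu_{k_1},\qquad\|U\|\lessapprox b. \tag{15}$$

Define $v_t^\circ$ and $\Sigma_t^\circ$ by Eq. 2 with $\rho_t$ in place of $p_t$. By (9) and (10),
$$\|\nabla^jv_t^\circ\|+\|\nabla^j(\Sigma_t^\circ-I)\|\lesssim t^{\alpha-j}e^{-t}\quad(j\ge0),\qquad\|\partial_tv_t^\circ\|\lesssim t^{\alpha-1}, \tag{16}$$
$$\|v_t-v_t^\circ\|+\|\Sigma_t-\Sigma_t^\circ\|\lesssim\varepsilon(t)\qquad(t\ge t_*). \tag{17}$$
Let $F_t$ be the flow of $v^\circ$ from time $t$ down to $\beta$, and let $F=F_{t_{k_0}}$. By (12),
$$\|\nabla F_t\|\lesssim1,\qquad\|\nabla^2F_t\|\lessapprox b^{\alpha-1}. \tag{18}$$

**Lemma E.1.** $\|P\,\mathrm{id}-F\|\lessapprox b\eta$.

*Proof.* For $k_1<k\le k_0$, the flow property and (16) give
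$$F_{t_k}(x)=F_{t_{k-1}}\big(x-\delta_kv^\circ_{t_k}(x)+O(\delta_k^2b^{\alpha-1})\big).$$
Taylor expansion, with (17), (18) and Lemma B.2(a), then yields
$$\|P_kF_{t_{k-1}}-F_{t_k}\|\lessapprox\delta_k\varepsilon(t_k)+\delta_k^2b^{\alpha-1}.$$
Since $F_\beta=\mathrm{id}$ and the $P_k$ are contractions, the total error is at most the sum of these terms. Apply (8) and $\sum_k\delta_k^2\le\Delta T\lesssim b^2$. ∎

To handle $U$, we measure smoothness at scale $b$. Set $J=d+3$, and define
$$[\phi]_j=\max_{i\le j}b^i\|\nabla^i\phi\|,\qquad I(\phi)=\int\phi\,u_{k_1}\,p_\beta,\qquad I^*=\sup_{[\phi]_J\le1}|I(\phi)|.$$
Test functions $\phi$ are periodic. If $S$ is not regular, we set $I=0$.

**Lemma E.2.** $\|\gamma_b*U\|_{L^1}+b\,\|\nabla\gamma_b*U\|_{L^1}\lessapprox I^*+b\eta$.

*Proof.* By duality, it suffices to bound $\int\psi U$ for $\psi=\gamma_b*h$ and $\psi=b\,\partial_i\gamma_b*h$, where $\|h\|\le1$. These functions satisfy $[\psi]_J\lesssim1$. Since $p_{t_{k_0}}-1$ is negligible, (7) shows that $\int\psi U$ is negligibly far from $I(Q\psi)$, where $Q=Q_{k_1+1}\cdots Q_{k_0}$.

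We compare $Q_k$ with a Gaussian step that has population coefficients. With $t=t_{k-1}$ and $G\sim\mathcal N(0,I)$, put
$$\tilde Q_k\psi(x)=\mathbb E\,\psi(x+\delta_kw(x)),\qquad w=v_t^\circ+(\Sigma_t^\circ)^{1/2}G.$$
The population posterior density of $\xi$ lies between $A^{-2}\gamma_1$ and $A^2\gamma_1$. The eigenvalues of $\Sigma_t^\circ$ therefore lie in $[A^{-2},A^2]$, where the matrix square root is smooth. Since $t\ge b$, (16) gives
$$b^{j-1}\|\nabla^jw\|\lesssim(1+|G|)\,t^{\alpha-1}e^{-t}\qquad(1\le j\le J).$$
By the chain rule,
$$[\tilde Q_k\psi]_J\le\big(1+C\delta_kt^{\alpha-1}e^{-t}\big)[\psi]_J.$$
The product of these factors is bounded. So every function $\psi_k=\tilde Q_{k+1}\cdots\tilde Q_{k_0}\psi$ has $[\psi_k]_J\lesssim1$.

By (17), the first two moments of $\xi$ and $w$ differ by $O(\varepsilon(t))$. Their third absolute moments are bounded. Taylor expansion gives
$$\|(Q_k-\tilde Q_k)\psi_k\|\lesssim\frac{\delta_k\varepsilon(t_{k-1})}b+\frac{\delta_k^3}{b^3}.$$
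Telescoping, we obtain
$$\|Q\psi-\psi_{k_1}\|\lesssim\varepsilon(b)+T\Delta^2/b^3\lesssim\eta.$$
Finally, $|I(\psi_{k_1})|\lesssim I^*$ and $\|u_{k_1}\|\lessapprox b$. ∎

## F The pull toward training examples averages out

This appendix proves the central estimate.

**Proposition F.1.** $\mathbb E\,I^*\lessapprox b\eta$.

Let $\tau=t_{k_2}$ be the first grid time that is at least $t_*\vee\Delta$. Then $\tau<\beta$, and $\delta_k\le t_{k-1}$ for $k>k_2$. Put $u^*=u_{k_2}$ if $\Delta\le t_*$, and $u^*=0$ otherwise. In both cases, Lemma B.2(c) gives $\|u_{k_2}-u^*\|\lessapprox\Delta$.

Let $\Theta_t$ be the flow of the *empirical* field $v$ from time $t$ up to $\beta$, and let $\Theta=\Theta_\tau$. For regular $S$ and $\tau\le t\le\beta$, Lemma B.2(b) and (12) give
$$\|\Theta_t-\mathrm{id}\|\lesssim b,\qquad\|\nabla\Theta_t\|\lesssim1,\qquad\|\nabla^2\Theta_t\|\lesssim1/t. \tag{19}$$
Define
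$$\mathcal B(\phi)=\int p_\tau(z)\,\phi(\Theta z)\,\big(z-\Theta z+u^*(z)\big)\,dz$$
for regular $S$, and $\mathcal B=0$ otherwise. This functional is linear in $\phi$, and $|\mathcal B(\phi)|\lessapprox b\|\phi\|$ for every $S$.

### F.1 Replacing the chain by the flow

**Lemma F.2.** *Let $V_\phi$ be the volume of the $L^2b$-neighborhood of $\operatorname{supp}\phi$ in the torus. Then*
$$|I(\phi)-\mathcal B(\phi)|\lessapprox b^2\,[\phi]_2\,V_\phi.$$

*Proof.* We may assume that $S$ is regular and $[\phi]_2=1$. Start the chain with $X_{k_1}\sim p_\beta$. By the Markov property,
$$I(\phi)=\mathbb E\big[\phi(X_{k_1})\big(X_{k_2}-X_{k_1}+u_{k_2}(X_{k_2})\big)\big].$$
By the reversal in Appendix A, this equals
$$\int p_\tau(z)\,\mathbb E\,H_z(Z_{k_1})\,dz,\qquad H_z(y):=\phi(y)\big(z-y+u_{k_2}(z)\big),$$
where $Z_{k_2}=z$ and $Z_k=Z_{k-1}+\delta_k\xi_k$, with $\xi_k\sim\pi_{t_{k-1}}(Z_{k-1})$.

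Write $\bar v_k=v_{t_{k-1}}(Z_{k-1})$. The flow property, Lemma B.2(b) and (19) give
$$\Theta_{t_k}(Z_k)-\Theta_{t_{k-1}}(Z_{k-1})=\delta_k\nabla\Theta_{t_k}(Z_{k-1}+\delta_k\bar v_k)\,(\xi_k-\bar v_k)+O\Big(\frac{\delta_k^2(1+|\xi_k|^2)}{t_{k-1}}\Big).$$
The left sides sum to $Z_{k_1}-\Theta z$. The first terms on the right are martingale differences with total variance $O(\Delta b)$. The remainders have total $L^2$ norm $O(\Delta L)$. Hence
$$|\mathbb E(Z_{k_1}-\Theta z)|\lessapprox\Delta,\qquad\mathbb E|Z_{k_1}-\Theta z|^2\lessapprox\Delta b.$$

By Lemma B.2(a), $Z_{k_1}\in B(z,L\beta)$ with overwhelming probability, and the complement contributes negligibly to the expectations here. On this ball, $|\nabla H_z|\lessapprox1$ and $|\nabla^2H_z|\lessapprox1/b$. Taylor expansion at $\Theta z$ gives
$$|\mathbb E\,H_z(Z_{k_1})-H_z(\Theta z)|\lessapprox\Delta\lesssim b^2.$$
Replacing $u_{k_2}$ by $u^*$ costs the same amount. If $z$ is farther than $L^2b$ from $\operatorname{supp}\phi$, both errors are negligible. Integrate over $z$, using $p_\tau\le2A$ and $V_\phi\gtrsim b^d$. ∎

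### F.2 The influence of one example

**Lemma F.3.** *If two regular sets $S,S'$ differ in one example, then*
$$|\mathcal B(\phi)-\mathcal B'(\phi)|\lessapprox\frac bM\,[\phi]_1.$$

*Proof.* Primes denote quantities computed from $S'$. For $\tau\le t\le\beta$,
$$\|p_t-p_t'\|_{L^1}+t\,\|\nabla(p_t-p_t')\|_{L^1}\lesssim1/M.$$
By regularity, it follows that $\|v_t-v_t'\|_{L^1}\lesssim1/M$.

Let $y_t(z)$ be the trajectory of $v$ with $y_\tau=z$. Since $\int_\tau^\beta\|\nabla v_t'\|\,dt\lesssim1$, Grönwall's inequality gives
$$|\Theta z-\Theta'z|\lesssim\int_\tau^\beta|v_t-v_t'|(y_t(z))\,dt.$$
The map $y_t$ carries $p_\tau$ to $p_t\le2A$. Therefore
$$\int p_\tau\,|\Theta-\Theta'|\lesssim b/M.$$

If $\Delta>t_*$, then $u^*=u^{*\prime}=0$. Otherwise $\tau\le2t_*$. By Lemma B.2(d), $u^*-u^{*\prime}$ is negligible outside two balls of radius $L^3\tau$. By Lemma B.2(c), it is $\lessapprox\tau$ inside them. So
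$$\|u^*-u^{*\prime}\|_{L^1}\lessapprox\tau^{d+1}\lessapprox b/M.$$

For $|y-z|\lesssim b$, the function $\phi(y)(z-y+u^*(z))$ has size $\lessapprox b[\phi]_1$, and its Lipschitz constant in $y$ is $\lessapprox[\phi]_1$. Change $\Theta$, then $u^*$, then $p_\tau$ in the definition of $\mathcal B$. Each change costs $\lessapprox b[\phi]_1/M$. ∎

### F.3 The mean

**Lemma F.4.** *For every deterministic $\phi$, we have $|\mathbb E\,\mathcal B(\phi)|\lessapprox b^{1+\alpha}[\phi]_2$.*

*Proof.* A smooth partition of unity splits $\phi$ into $O(b^{-d})$ pieces. Each is supported in a ball of radius $b$ and has $[\cdot]_2\lesssim[\phi]_2$. It therefore suffices to prove
$$|\mathbb E\,\mathcal B(\phi)|\lessapprox b^{d+1+\alpha}$$
when $[\phi]_2\le1$ and $\phi$ is supported in a ball $B(\bar x,b)$.

*Flattening the density.* Let $R=L^4b$. Choose a cutoff $0\le\chi\le1$ that equals one on $B(\bar x,2R)$, vanishes outside $B(\bar x,3R)$, and has $\|\nabla\chi\|\lesssim1/R$. Put
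$$\rho'=(1-\chi)\rho+\chi\,\frac{\int\chi\rho}{\int\chi}.$$
This is a probability density between $A^{-1}$ and $A$, and it is constant on $B(\bar x,2R)$. The density $\rho$ varies by $O(R^\alpha)$ on the support of $\chi$. Hence $\rho'$ has Hölder constant at most some $A'=A'(A,d)$, and $\mathrm{TV}(\rho,\rho')\lesssim R^{d+\alpha}$.

Change the law of the examples from $\rho$ to $\rho'$ one at a time, using a maximal coupling each time. By Lemma B.1, each intermediate set is regular with overwhelming probability. By Lemma F.3, each change moves the expectation of $\mathcal B(\phi)$ by $\lessapprox R^{d+\alpha}b/M$. Writing $\mathbb E'$ for expectation under $\rho'$, we get
$$|\mathbb E\,\mathcal B(\phi)-\mathbb E'\mathcal B(\phi)|\lessapprox b^{d+1+\alpha}.$$

*Reflection.* Fix $x\in B(\bar x,b)$, and draw $S$ from $\rho'$. Form $S^x$ by reflecting through $x$ the examples that lie in $B(x,R)$. Since $\rho'$ is constant on that ball, $S^x$ has the same law as $S$.

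On $B(x,R)$, the set $S^x$ agrees with the full reflection $2x-S$. The full reflection is regular when $S$ is, and it exactly reverses the sign of $p_\beta(x)u_{k_1}(x)$. When $S$ and $S^x$ are both regular, Lemma B.2(d) therefore shows that their values of $p_\beta(x)u_{k_1}(x)$ have negligible sum.

Taking expectations and integrating in $x$, we find that $\mathbb E'I(\phi)$ is negligible. Lemma F.2 then gives $|\mathbb E'\mathcal B(\phi)|\lessapprox b^{d+2}\le b^{d+1+\alpha}$. ∎

### F.4 The fluctuations

We now prove Proposition F.1. The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of its expected squared changes when one variable is resampled. Apply it to $\mathcal B(e_n)$. Irregular sets contribute negligibly, and $[e_n]_1\lesssim1+b|n|$. Lemma F.3 thus gives, uniformly in $n$,
$$\mathbb E\,|\mathcal B(e_n)-\mathbb E\mathcal B(e_n)|^2\lessapprox\frac{b^2}M\,(1+b|n|)^2.$$

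If $[\phi]_J\le1$, then $\sum_n|\hat\phi(n)|^2(1+b|n|)^{2J}\lesssim1$ by Parseval's identity. By Cauchy–Schwarz and $2J-2>d$,
$$\mathbb E\sup_{[\phi]_J\le1}|\mathcal B(\phi)-\mathbb E\mathcal B(\phi)|^2\lessapprox\frac{b^2}M\sum_{n\in\mathbb Z^d}(1+b|n|)^{2-2J}\lesssim\frac{b^{2-d}}M\le b^2\varepsilon(b)^2.$$
Write $I=(I-\mathcal B)+\mathbb E\mathcal B+(\mathcal B-\mathbb E\mathcal B)$. Lemmas F.2 and F.4 and the last display give
$$\mathbb E\,I^*\lessapprox b^2+b^{1+\alpha}+b\,\varepsilon(b)\lesssim b\eta.\qquad∎$$

## G From the generator to its distribution

We can now prove Theorem 5.1. Both distances are bounded on the torus, so the complement of $\mathcal G$ contributes negligibly.

**The generator is close to the population flow.** On $\mathcal G$, Lemma D.1 and (15) give
$$f_N-F=(\gamma_b*F-F)+\gamma_b*(P\,\mathrm{id}-F)+\gamma_b*U,$$
up to an error that is negligible together with its gradient.

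By (18), the first term is $\lessapprox b^{1+\alpha}$ and its gradient is $\lessapprox b^\alpha$. By Lemma E.1, the second term is $\lessapprox b\eta$ and its gradient is $\lessapprox\eta$. Lemma E.2 and Proposition F.1 control the third. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\|f_N-F\|_{L^1}\big]\lessapprox b\eta,\qquad\mathbb E\big[\mathbf 1_{\mathcal G}\,\|\nabla f_N-\nabla F\|_{L^1}\big]\lessapprox\eta. \tag{20}$$
Since $\|U\|\lessapprox b$, the same decomposition shows that $\|\nabla f_N\|\lessapprox1$ on $\mathcal G$.

**Wasserstein distance.** The map $F$ carries $\rho_{t_{k_0}}$, which is negligibly far from uniform, to $\rho_\beta$. Following the population flow below $\beta$ gives
$$W_1(\rho_\beta,\rho)\le\int_0^\beta\|v_t^\circ\|\,dt\lesssim b^{1+\alpha}.$$
Coupling $f_N$ and $F$ through a common seed and using (20), we obtain $\mathbb E\,W_1(q_{proxy},\rho)\lessapprox b\eta$.

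**Total variation.** The map $f_N$ is a smooth self-map of the torus with periodic displacement, so it has degree one. Whether or not it is injective, every continuous $h$ therefore satisfies
$$\int h(f_N)\,\rho_\beta(f_N)\det\nabla f_N\,dx=\int h\,\rho_\beta.$$
It follows that
$$\mathrm{TV}(q_{proxy},\rho_\beta)\le\big\|1-\rho_\beta(f_N)\det\nabla f_N\big\|_{L^1}.$$
Now $\rho_\beta(F)\det\nabla F=\rho_{t_{k_0}}$ is negligibly far from $1$. Also $\|\nabla\rho_\beta\|\lesssim b^{\alpha-1}$, and both Jacobians are $\lessapprox1$. On $\mathcal G$, up to a negligible term, we thus have
$$\mathrm{TV}(q_{proxy},\rho_\beta)\lessapprox b^{\alpha-1}\|f_N-F\|_{L^1}+\|\nabla f_N-\nabla F\|_{L^1}.$$
Together with (20) and $\|\rho_\beta-\rho\|\lesssim b^\alpha$, this gives $\mathbb E\,\mathrm{TV}(q_{proxy},\rho)\lessapprox\eta$.

Substituting $b\asymp\sqrt{\Delta L}$ and $\eta=b^\alpha+L(Mb^d)^{-1/2}$ proves both bounds of Theorem 5.1. ∎
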